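# Differentially Private Vertical Federated Clustering with Polylogarithmic Amortized Communication per User

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated clustering, $S$ data parties hold different attributes of the same $n$ users, and a server wants $k$-means centers for the joined data. Existing private protocols pay for every additional party, either in error or in communication per user. We show that interaction can remove both costs when $n$ is large.

We assume private channels, public randomness, and a semi-honest coalition, fixed in advance, of the server and at most $S/(20\lceil\log_2 kS\rceil)$ data parties. In this model we give an information-theoretically $(\epsilon,\delta)$-differentially private protocol that computes a secret-shared $(1\pm\eta)$-coreset. All participants together send polylogarithmically many bits per user. There is also an overhead that is polynomial in $k$, the dimension and the accuracy and privacy parameters, and polylogarithmic in $n$.

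Within the same communication bound, any polynomial-time central private $k$-means algorithm with constant ratio and polynomially bounded additive error yields a vertical one. The ratio stays constant. The additive error, in units of the squared diameter, is of the order of the central error at a constant fraction of the privacy budget, plus $k\log(1/\delta)/\epsilon$.

Finally, if the data parties must learn nothing and the server must obtain a purely multiplicative approximation, then $\Omega(nS)$ bits are necessary, already for $k=4$.

## 1 Introduction

Vertical federated learning (VFL) concerns organizations that know different things about the same people and cannot pool their records. Clustering is a basic test of what such organizations can do. The distance from a user to a center depends on every attribute, so no party can evaluate it alone.

Li, Wang and Li [1] gave a differentially private (DP) protocol for vertical $k$-means with an untrusted server. Each party clusters its own attributes and sends short sketches of the resulting memberships. The server uses them to weight the product grid of the local centers. The protocol needs one round, but its additive error bound contains the factor $k^{1.5S}$. Its authors leave open how to handle many parties and large $k$ together.

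Secure multiparty computation can recover the accuracy of a trusted curator, but the standard approach begins by secret-sharing the whole table. Even the non-private protocol of Ding et al. [2] has every party send a label for every user. Both approaches send at least $nS$ bits.

We ask whether a private protocol can match the additive error of a curator while its total communication per user stays essentially independent of $S$. For large $S$, this means that a typical party sends much less than one bit per user.

**Our contributions.** The protocols below are interactive, use private channels and public randomness, and protect against static semi-honest coalitions. We write $L$ for a logarithm of the problem parameters. We write $\mathrm{poly}$ for a polynomial that depends on $n$ only through $L$. Section 3.1 gives exact definitions.

- We compute a secret-shared coreset with $nL^{O(1)}+\mathrm{poly}$ bits in total (Theorem 4). The coreset has no additive error and needs no assumption on the distribution of the data. The view of the server together with up to $S/(20\lceil\log_2 kS\rceil)$ parties is DP. More generally, coalitions with up to $S/(20d)$ parties cost $(kS)^{2/d}L^{O(1)}$ bits per user, for $1\le d\le\lceil\log_2kS\rceil$.

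- We turn any polynomial-time central DP algorithm with polynomially bounded additive error into a vertical protocol with the same communication bound (Theorem 5). Neither the approximation ratio nor the additive error has any further dependence on $S$.

- We show that some leakage is necessary for the first result. Suppose the server obtains a purely multiplicative approximation and each data party has an $(\epsilon,\delta)$-DP view. Then $\Omega(S\min\{n,1/(\epsilon+\delta)\})$ bits are needed (Theorem 6). Without leakage this is $\Omega(nS)$.

The main technical step is a decoder that runs on secret shares. It reconstructs a rounded copy of the table, in compressed form, from short linear checksums. Its computation involves all $nS$ pairs of a user and a party, but its communication is proportional only to the compressed size.

The results are asymptotic. The polynomial overhead is large, and we make no claim of practicality.

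**Roadmap.** Section 2 collects known tools. Section 3 defines the problem and presents the framework. Section 4 gives the decoder and the main theorems, and Section 5 gives the lower bound. Related work and conclusions are in Sections 6 and 7. All proofs are in Appendix A.

## 2 Background

### 2.1 Differential Privacy

Two random variables are *$(\epsilon,\delta)$-indistinguishable* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. An algorithm is *$(\epsilon,\delta)$-DP* if its outputs on neighboring inputs are $(\epsilon,\delta)$-indistinguishable [7]. Unless stated otherwise, neighbors differ by replacing one record. We use the standard composition, group privacy and post-processing properties.

**Fact 2.1 (Bounded noise).** For $\epsilon,\delta\in(0,1/2)$ there is an integer random variable $Z$ with $|Z|\le z=O(\epsilon^{-1}\log(1/\delta))$ such that $Z$ and $Z+1$ are $(\epsilon,\delta)$-indistinguishable. A circuit of size polynomial in $z$ samples it.

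A truncated two-sided geometric distribution with finely rounded probabilities has these properties.

### 2.2 $k$-means Clustering

For a weighted point set $Y$ and a set $C$ of at most $k$ centers, let
$$\mathrm{cost}_Y(C)=\sum_{y\in Y}w(y)\,\mathrm{dist}(y,C)^2,\qquad \mathrm{OPT}_Y=\min_C\mathrm{cost}_Y(C).$$
An *$\eta$-coreset* of $X$ is a weighted set whose cost lies in $(1\pm\eta)\,\mathrm{cost}_X(C)$ for every $C$. Its points need not belong to $X$.

**Fact 2.2.** Some set of at most $k$ points of $Y$ has cost at most $2\,\mathrm{OPT}_Y$. If the points of $Y$ are moved by total weighted squared distance $\Gamma$, then $\sqrt{\mathrm{cost}_Y(C)}$ changes by at most $\sqrt\Gamma$.

A *range* is an axis-parallel box in $\mathbb R^m$ minus a union of at most $k$ balls. Ranges have VC dimension $O(km\log 2k)$.

**Fact 2.3 (Uniform sampling [8]).** Consider $N$ slots, each empty or holding a point. Let $M\ge c_0\alpha^{-2}(km\log 2k+\log(1/\delta))$ for a suitable absolute constant $c_0$, and let $N\ge M^2$. With probability at least $1-\delta$, a uniformly random set of $M$ slots estimates within $\alpha$ both the fraction of empty slots and the fraction of slots in every range.

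The usual statement concerns independent draws. Since $N\ge M^2$, conditioning on distinct draws at most doubles the failure probability.

### 2.3 Secret Sharing and Syndromes

**Fact 2.4 (Shared memory [9, 10]).** Let a committee have $c$ members, and let $Du<c$ with $D\ge2$. The committee can maintain a memory of secret bits with the following operations, each costing $O(c^2\log c)$ bits of communication:

1. A participant stores a bit.
2. A fresh uniformly random bit is stored.
3. The value of a public $\mathbb F_2$-polynomial of degree at most $D$ in the stored bits is stored.
4. A stored bit is opened to a participant.

Consider a semi-honest coalition containing at most $u$ committee members. Its view can be simulated perfectly from its own inputs, the sequence of operations and the bits opened to it.

The construction uses Shamir sharing of degree $u$ over an extension of $\mathbb F_2$. For operation 3, each member evaluates the polynomial on its shares and reshares the result. Interpolation then restores degree $u$. *The communication does not depend on the number of monomials.*

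In particular, a Boolean gate costs one operation. Sorting $N$ items of $w$ bits costs $O(Nw\log^2N)$ operations with Batcher's network.

**Fact 2.5 (Syndrome decoding [11]).** Let the $\alpha_i$ be distinct nonzero elements of $\mathbb F=\mathbb F_{2^w}$. The *syndrome* of a vector $x$ over $\mathbb F$ consists of the sums $\sum_i\alpha_i^rx_i$ for $0\le r<2R$. If $x$ has at most $R$ nonzero entries, a circuit of size $(Rw)^{O(1)}$ recovers all pairs $(\alpha_i,x_i)$ with $x_i\ne0$ from the syndrome.

## 3 Overview of Problem and Approach

### 3.1 Problem Formulation

**Data.** The dataset $X$ has $n$ rows in $\mathcal X=\{0,\dots,\Delta-1\}^m$, a set of diameter at most $\Lambda=\sqrt m\,\Delta$. Its columns are divided among $S\ge2$ data parties, so $S\le m$. The parties agree on the numbering of the users. The *participants* are the data parties and the server.

The parameters $\epsilon,\delta,\eta,\omega$ lie in $(0,1/2)$, where $\omega$ bounds the probability of an inaccurate result. We put
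$$L=\lceil\log_2(nkm\Delta/(\delta\omega))\rceil .$$
The symbol $\mathrm{poly}$ denotes a polynomial in $k,m,L,1/\epsilon,1/\eta$ and $1/\omega$.

**Communication.** Every pair of participants has a private channel. We count all bits on all channels, in the worst case. Public randomness is free. The channel, direction and length of a participant's next message are determined by the public randomness and its earlier messages, sent and received. Thus timing and silence carry no information.

**Security model.** A coalition is fixed before the public randomness is drawn. It follows the protocol and has unlimited computing power. A protocol is *$(\epsilon,\delta)$-DP against the coalition* if the coalition's views are $(\epsilon,\delta)$-indistinguishable on any two datasets that differ in one row and agree on the coalition's own columns. Against the server alone, this protects the entire row.

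### 3.2 Baselines

One baseline stores $X$ in shared memory and runs a central algorithm on it. This costs at least $m$ bits per user. Subsampling the users lowers the cost but loses small, distant clusters, so it increases the additive error.

A second baseline computes the sizes of the intersections of local clusters, as in [1, 2]. Doing this exactly for arbitrary local partitions is expensive. Even deciding whether $S$ subsets of the users have a common element requires $\Omega(nS)$ bits in the coordinator model [12].

### 3.3 Challenge in the Privacy-preserving Setting

We round all rows on a common grid, at a scale where $k$ cells contain almost every user. The rounded columns are then highly redundant. By the principle of Slepian and Wolf [13], a party can send a short checksum, and a decoder can recover its column from the preceding ones.

Privacy creates three difficulties.

- The scale and the checksum lengths depend on the data.
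- No party may learn which users are unusual, so we cannot ask for their exact records.
- The decoder predicts a symbol for every user at every party. Running it as an ordinary secure circuit brings back the cost $nS$.

We derive all message lengths from DP histograms of a small sample. We show that the rounded records of unusual users are accurate enough. We then express each predicted checksum as a low-degree polynomial in the earlier *prediction errors*, which are few.

### 3.4 The Overall Framework

The building block is the procedure Reduce of Section 3.5. One *pass* of it replaces a list by a few weighted *parts* and a much shorter list.

**Phase 1.** The parties store a public random sample of $M$ rows in shared memory. The committee runs Steps 1–4 of Reduce on $X$, which need only this sample.

**Phase 2.** The committee obtains the shorter list of Step 5 from the parties' checksums (Section 4).

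**Phase 3.** The committee repeats Reduce in shared memory until the list has fewer than $M^2$ slots. This last list is the *remainder*. It forms one more part, with weight 1 and bounding box $[0,\Delta-1]^m$. The union of all parts is the coreset $\tilde X$.

**Phase 4 (only when centers are released).** The committee runs a central DP algorithm on each part, and opens the resulting centers with noisy weights. The server clusters these weighted centers.

If $n<M^2$, the parties store all of $X$, which is then the remainder. This costs $\mathrm{poly}$ bits.

### 3.5 Private Sampling and Rounding

**Parameters.** Let $P\ge12S$ be a sufficiently large fixed polynomial in $k,m,L$, as required in Appendix A.1. Put
$$\tau=\frac1P,\qquad \eta_1=\frac{\eta}{20L},\qquad \omega_1=\frac\omega L,\qquad \delta_0=\frac{\delta\omega}{100L},$$
$$J=\Big\lceil\log_2\frac{10m\Delta}{\tau\omega_1}\Big\rceil,\qquad K=\frac{20m}{\tau\omega_1},\qquad G=\Big\lceil\frac{40km^{3/2}}{\eta_1\omega_1}\Big\rceil,$$
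$$\xi=\frac{\eta_1^2}{3kK^2},\qquad \zeta=\frac{\eta_1}{38G^2K^2},\qquad (\epsilon_1,\delta_1)=\frac{(\epsilon,\delta)}{100LJ}.$$
These satisfy $10k\xi\le\tau$.

Let $z_1$ be the noise bound of Fact 2.1 for $(\epsilon_1,\delta_1)$. Choose $M=\mathrm{poly}$ so that $M\ge4Lz_1/\xi$ and Fact 2.3 applies with accuracy $\zeta\xi$ and failure probability $\delta_0$. A sample is *accurate* if it satisfies the conclusion of that fact.

**Cells and zones.** For $0\le j\le J$, the *cells* of level $j$ are the classes of $\mathcal X$ under a grid of side $2^j$ with a uniformly random integer shift. Let $Q_j(x)$ be the coordinatewise smallest point in the cell of $x$. Each party can compute its own coordinates of $Q_j(x)$.

For $j\ge1$, take a second, independently shifted grid of side $2^jG$. Two points belong to the same *zone* of level $j$ if their images under $Q_j$ lie in one cube of this grid. Zones of level 0 are single points.

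Cells and zones are boxes, and each zone is a union of cells. With $\rho_j=\sqrt m(2^j-1)$, cells have diameter at most $\rho_j$ and zones have diameter at most $3G\rho_j$.

**Algorithm 1: Reduce.** The input is a list $U$ of $N\ge M^2$ slots, each empty or holding a point of $\mathcal X$.

1. Draw fresh public shifts and a uniformly random set of $M$ slots.
2. At every level, form the sample's histograms over cells and over zones, with empty slots as an extra class. Add independent noise from Fact 2.1, with parameters $(\epsilon_1,\delta_1)$, to each count. Replace values at most $z_1$ by zero and divide by $M$. Announce the nonzero estimates $\hat h$ in lexicographic order.
3. Let $V_j$ consist of the $k$ level-$j$ cells with the largest estimates, omitting any with $\hat h<4\xi$. Choose the least $j$ with $\hat h(\text{empty})+\sum_{v\in V_j}\hat h(v)\ge1-2\tau$, and abort if there is none. Put $V=V_j$ and $Q=Q_j$. Call a level-$j$ zone *heavy* if its estimate is at least $2\xi$.
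4. For each heavy zone, create a part from the sampled points in it, each with weight $N/M$. The bounding box of the part is the convex hull of the zone.
5. Empty every slot whose point lies in a heavy zone, and replace every other point $x$ by $Q(x)$. Sort lexicographically, with empty slots last. The first $\lfloor3\tau N\rfloor$ slots form the output list $U'$.

A class with no sampled point always receives estimate zero. Step 2 therefore needs to handle only nonempty classes, and has a circuit of size $\mathrm{poly}$.

**Lemma 1.**

(a) If the sample is accurate and Reduce does not abort, then:

- every estimate is within $\xi$ of the true fraction of slots;
- at most $3\tau N$ points lie outside the cells of $V$;
- every cell of $V$ lies in a heavy zone;
- every heavy zone contains at least $\xi N$ points.

(b) Let $W$ be the union of the parts. With probability at least $1-\delta_0-\omega_1/5$, the sample is accurate, Reduce does not abort, and for every $C$,
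$$|\mathrm{cost}_W(C)+\mathrm{cost}_{U'}(C)-\mathrm{cost}_U(C)|\le9\eta_1\,\mathrm{cost}_U(C),\tag{1}$$
$$\sum_{A\text{ heavy}}n_A\,(a_A^2+\Lambda_A^2)\le19G^2K^2\,\mathrm{cost}_U(C).\tag{2}$$
Here $n_A$ is the number of points of $U$ in zone $A$, $\Lambda_A$ is the diameter of $A$, and $a_A$ is the distance from its bounding box to $C$.

## 4 Private Membership Encoding and Decoding

This section implements Step 5 of the first pass, when the rows are still held by the data parties.

### 4.1 Predicting the Next Party

Number the distinct restrictions of the rounded rows in $V$ to the columns of party $\ell$, using numbers from $\{1,\dots,k\}$. A user's *symbol* at party $\ell$ is the number of its rounded subrow, or 0 if that subrow does not occur in $V$. Each user thus has a word $s\in\{0,\dots,k\}^S$, and we regard $V$ as a set of words. A user's word belongs to $V$ exactly when its cell does.

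For a prefix $\pi$ of a word in $V$, define $\mathrm{lead}(\pi)\in V$ by repeatedly appending the most frequent next symbol among the matching words of $V$. Ties are broken in a fixed way.

We scan a word $s$ with a *guess* $v$, initially $v_0=\mathrm{lead}(\emptyset)$. Step $\ell$ is a *miss* if $s_\ell\ne v_\ell$. The miss is *regular* if $\pi=(v_1,\dots,v_{\ell-1},s_\ell)$ is a prefix of a word in $V$, and in that case the guess becomes $\mathrm{lead}(\pi)$. Otherwise the miss is *irregular* and the guess is unchanged. This is a form of the halving algorithm [14].

**Lemma 2.** A word in $V$ has at most $\log_2k$ misses, all regular. A word outside $V$ has an irregular miss.

Let $B$ be the power of two with $S\le B<2S$. Define the public numbers
$$p_\ell=\min\Big\{1,\ \frac1B+3\tau+\sum_{v\in V:\ v\text{ misses at step }\ell}(\hat h(v)+\xi)\Big\}.$$
Let $b_\ell\le B$ be the largest power of two that is at most $1/p_\ell$.

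Pad the users to a multiple of $B$ with dummy users whose word is $v_0$. Permute them with public randomness and cut them into *blocks* of $B$ positions. Party $\ell$ cuts every block into *segments* of length $b_\ell$. If the sample is accurate, a segment contains at most one miss at step $\ell$ in expectation. We allow for $R=\Theta(L)$ misses.

### 4.2 Decoding in Shared Memory

Let $\mathbb F$ be the smallest binary field with more than $\max\{k,B\}$ elements. Symbols, indices of words of $V$, and positions $i\in\{1,\dots,B\}$ are identified with field elements through their binary representations. We write $\alpha_i$ for the element of position $i$.

Each miss is stored as a *record* $e=(i_e,v_e,v'_e)$, giving its position in the block and the guesses before and after it. A null record has position 0 and equal guesses. Let $v(i)$ be the guess at position $i$ just before step $\ell$. For every function $\varphi:V\to\mathbb F$, telescoping gives
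$$\varphi(v(i))=\varphi(v_0)+\sum_e\mathbf 1[i_e=i]\,\big(\varphi(v'_e)-\varphi(v_e)\big),\tag{3}$$
where $e$ ranges over the block's records from earlier steps. Hence the syndrome of the guessed symbols on a segment $I$ is
$$\sum_{i\in I}\alpha_i^r\,v(i)_\ell=(v_0)_\ell\sum_{i\in I}\alpha_i^r+\sum_e\mathbf 1[i_e\in I]\,\alpha_{i_e}^r\big((v'_e)_\ell-(v_e)_\ell\big).\tag{4}$$
Each term of the last sum is a public function of one short record.

Records and field elements have at most $2\log_2(kS)+4$ bits. To *expand* such a string, split it into $d$ nearly equal pieces and store each piece in one-hot form. This takes $(kS)^{2/d}L^{O(1)}$ operations.

Any Boolean function $f$ of an expanded string $e$ is a polynomial of degree at most $d$, because
$$f(e)=\sum_af(a)\prod_{q=1}^d\mathbf 1[e\text{ and }a\text{ agree on piece }q].$$
In the same way, a function of two expanded strings has degree at most $2d$. Addition in $\mathbb F$ is bitwise, so summing over records does not raise the degree. Each bit of (3) or (4) therefore costs one operation, however many records there are.

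**Algorithm 2: Decoding one block.** For $\ell=1,\dots,S$, and for each segment of party $\ell$:

1. Party $\ell$ stores the syndrome of its symbols on the segment.
2. Compute the syndrome of the guessed symbols by (4).
3. Subtract and decode with Fact 2.5. This fills $R$ slots with pairs of a position and a symbol difference. Unused slots have position 0.
4. For each slot, expand the position $i$ and compute the index of $v(i)$ by (3).
5. Expand this index and the difference. From them, compute the true symbol, the new guess, and whether the miss is regular.
6. Store and expand the resulting record. An unused slot produces a null record.

Each party also stores the identifiers and rounded subrows of its users with symbol 0. This *exception list* is padded or cut to $\lfloor3\tau n\rfloor$ entries.

**Lemma 3.** Let $1\le d\le\lceil\log_2kS\rceil$, and suppose the shared memory supports degree $2d$. Algorithm 2, followed by a fixed circuit, uses $n(kS)^{2/d}L^{O(1)}+\mathrm{poly}$ operations and opens nothing. If the first sample is accurate and the first pass does not abort, it produces the list $U'$ of that pass with probability at least $1-\delta_0$.

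### 4.3 Privacy, Utility and Communication Cost

**Theorem 4 (Private coreset).** Let $1\le d\le\lceil\log_2kS\rceil$ be an integer. In the model of Section 3.1 there is a polynomial-time protocol with the following properties.

1. It is $(\epsilon,\delta)$-DP against every coalition that contains at most $S/(20d)$ data parties and possibly the server.
2. Its total communication is at most $n(kS)^{2/d}L^{O(1)}+\mathrm{poly}$ bits.
3. For every $X$, with probability at least $1-\omega$, it ends with an $\eta$-coreset of $X$ of size $\mathrm{poly}$ in shared memory.

For $d=\lceil\log_2kS\rceil$, the communication is $nL^{O(1)}+\mathrm{poly}$. This bound can also be achieved for every $S\ge2$ with privacy against any single participant.

For $k\ge3$, computing a coreset needs $\Omega(n)$ communication even without privacy [3]. The term $nL^{O(1)}$ is therefore optimal up to its polylogarithmic factor.

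**Releasing centers.** Phase 4 uses a central algorithm $\mathcal A$. Its inputs are parameters $(\epsilon',\delta')$, a box of diameter $\Lambda'$, and a multiset $Y$ of at most $n$ integer points in the box. We assume the following.

- $\mathcal A$ is $(\epsilon',\delta')$-DP under insertion or deletion of a point.
- With probability at least $1-\omega/(10n)$, it returns $k$ centers of cost at most $\beta_{\rm priv}\mathrm{OPT}_Y+\lambda_{\rm priv}(\epsilon',\delta')\Lambda'^2$.
- $\lambda_{\rm priv}$ is polynomial in $k,m,L,1/\epsilon'$ and $\log(1/\delta')$. The running time is polynomial in these quantities and $|Y|$.

Such algorithms with constant $\beta_{\rm priv}\ge1$ are known [15].

The committee runs $\mathcal A$ on each part and projects the centers into the part's bounding box. It counts the part's points nearest to each center, adds noise from Fact 2.1, and replaces negative counts by zero. Both steps use parameters $(\epsilon_1,\delta_1)$ on zone parts and $(\epsilon/8,\delta/20)$ on the remainder.

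The centers and noisy counts are opened. The server multiplies each count by the weight of its part and runs a non-private $\beta_0$-approximation on the weighted centers. It projects the answer into $[0,\Delta-1]^m$.

**Theorem 5 (Private centers).** Under these assumptions on $\mathcal A$, the protocol including Phase 4 satisfies the privacy and communication bounds of Theorem 4, for a suitable constant $\eta$ and a suitable $M=\mathrm{poly}$. With probability at least $1-\omega$, the server obtains $k$ centers $\hat C$ with
$$\mathrm{cost}_X(\hat C)\le\beta\,\mathrm{OPT}_X+\lambda\Lambda^2,$$
where
$$\beta=1.01\Big(\sqrt{\beta_0}+\sqrt{\beta_{\rm priv}}+\sqrt{\beta_0\beta_{\rm priv}}\Big)^2,\qquad \lambda=O\Big(\beta_0\Big(\lambda_{\rm priv}\big(\tfrac\epsilon8,\tfrac\delta{20}\big)+\frac{k\log(1/\delta)}\epsilon\Big)\Big).$$

For comparison, the additive bound in [1] has two terms. The first consists of $S$ copies of the central error, each at privacy budget $\Theta(\epsilon/S)$. The second grows as $k^{1.5S}$ and, for a fixed number of sketches, linearly in $n$. That protocol has two advantages over ours: it uses one round, and its communication does not depend on $n$.

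## 5 The Cost of Leaking Nothing

Our message lengths depend on DP statistics of the data. The next theorem shows that such a dependence is necessary.

**Theorem 6.** Let $k=4$, $\beta\ge1$, $\Delta>\sqrt\beta+1$ and $\epsilon,\delta\ge0$. Suppose that, on every input, the server outputs centers of cost at most $\beta\,\mathrm{OPT}_X$ with probability at least $0.9$. Suppose also that the protocol is $(\epsilon,\delta)$-DP against each single data party. Then its total communication is
$$\Omega\big(S\cdot\min\{n,\,1/(\epsilon+\delta)\}\big),$$
provided the minimum exceeds an absolute constant.

The case $\epsilon=\delta=0$ gives $\Omega(nS)$. It includes every protocol in which the parties only send one message each to the server.

In the other direction, run the protocol of Theorem 4 and open the coreset to the server alone. For constant $\epsilon$, constant $\beta>1$ and $\delta=n^{-O(1)}$, this solves the same task with $nL^{O(1)}+\mathrm{poly}$ bits. When $n$ is a sufficiently large polynomial in $m$ and $L$, allowing DP leakage thus saves a factor $S/L^{O(1)}$.

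Theorem 6 concerns purely multiplicative guarantees. It does not show that the communication in Theorem 5 is optimal for that theorem's additive error.

## 6 Related Work

**Vertical clustering.** The closest work is [1], which supplies the problem and the idea of clustering privately weighted centers at the server. Ding et al. [2] introduced the product grid and proved a communication lower bound that nearly matches it for some parameters. Huang et al. [3] proved the $\Omega(n)$ bound for coresets and obtained sublinear communication under an assumption on the data.

Vaidya and Clifton [6] gave a secure version of Lloyd's algorithm. Mazzone et al. [4] combine homomorphic encryption with DP, with communication linear in $n$ times the number of outsourced attributes. Cohen-Addad et al. [5] build vertical clustering on a generalization of randomized response.

**Secure computation with little communication.** Local evaluation of large low-degree polynomials on shares goes back to Beaver et al. [10]. Splitting an index into one-hot pieces is standard in private information retrieval [16], and random committees go back to Bracha [17]. Trading DP leakage for efficiency has been studied for record linkage, graph computations and set intersection [18]. Our contribution is a representation of the decoder's state, through (3) and (4), that lets these tools run a distributed source code at nearly its compressed size.

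**Coding and coresets.** Compression with side information is due to Slepian and Wolf, and its syndrome form to Wyner [13]. Reduce draws on randomly shifted grids, successive sampling and uniform sampling within regions of bounded diameter [19]. It also uses thresholded private histograms [20].

## 7 Conclusion

With interaction, and against small static semi-honest coalitions, private vertical $k$-means needs only polylogarithmically many bits per user, plus a polynomial overhead. At this cost one obtains a secret-shared coreset, or public centers with essentially the additive error of a central algorithm.

Three questions remain open. Our bound for coalitions containing a constant fraction of the parties is polynomial in $kS$, and we do not know whether it can be made polylogarithmic. We have not treated malicious data parties. Finally, a practical protocol would need a much smaller overhead.

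## References

[1] Z. Li, T. Wang, N. Li. Differentially private vertical federated clustering. arXiv:2208.01700, 2022.

[2] H. Ding, Y. Liu, L. Huang, J. Li. K-means clustering with distributed dimensions. ICML 2016.

[3] L. Huang, Z. Li, J. Sun, H. Zhao. Coresets for vertical federated learning: regularized linear regression and K-means clustering. NeurIPS 2022.

[4] F. Mazzone et al. Privacy-preserving vertical K-means clustering. arXiv:2504.07578, 2025.

[5] V. Cohen-Addad, P. Kacham, V. Mirrokni, P. Zhong. Differentially private vertical federated learning primitives. TPDP 2023.

[6] J. Vaidya, C. Clifton. Privacy-preserving k-means clustering over vertically partitioned data. KDD 2003.

[7] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[8] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.

[9] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988. See also R. Gennaro, M. Rabin, T. Rabin, PODC 1998.

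[10] D. Beaver, J. Feigenbaum, J. Kilian, P. Rogaway. Security with low communication overhead. CRYPTO 1990.

[11] E. Berlekamp. *Algebraic Coding Theory*. 1968. See also Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith, Fuzzy extractors, SIAM J. Comput., 2008.

[12] M. Braverman, F. Ellen, R. Oshman, T. Pitassi, V. Vaikuntanathan. A tight bound for set disjointness in the message-passing model. FOCS 2013.

[13] D. Slepian, J. Wolf. Noiseless coding of correlated information sources. IEEE Trans. Inf. Theory, 1973. A. Wyner. Recent results in the Shannon theory. Same journal, 1974.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[15] U. Stemmer, H. Kaplan. Differentially private k-means with constant multiplicative error. NeurIPS 2018. B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS 2020.

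[16] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. J. ACM, 1998.

[17] G. Bracha. An O(log n) expected rounds randomized Byzantine generals protocol. J. ACM, 1987.

[18] X. He, A. Machanavajjhala, C. Flynn, D. Srivastava, CCS 2017. S. Mazloom, S. D. Gordon, CCS 2018. A. Groce, P. Rindal, M. Rosulek, PoPETs 2019.

[19] P. Indyk, STOC 2004. R. Mettu, C. G. Plaxton, Machine Learning, 2004. K. Chen, SIAM J. Comput., 2009.

[20] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.

[21] A. Razborov. On the distributional complexity of disjointness. Theoretical Computer Science, 1992.

## A Additional Proofs

### A.1 Decoding and communication proofs

**Proof of Lemma 2.** As long as all misses are regular, the guess agrees with the prefix of $s$ read so far.

If $s\in V$, every prefix of $s$ occurs in $V$, so by induction every miss is regular. The guessed symbol is a most frequent continuation of the current prefix. A miss therefore at least halves the number of matching words, which can happen at most $\log_2k$ times.

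Conversely, if all misses are regular, the final guess equals $s$, and so $s\in V$. ∎

**Proof of Lemma 3.** Here $n\ge M^2$, so $J$ and $\log G$ are $O(L)$. All grid arithmetic is thus on numbers of $O(L)$ bits. After padding there are at most $2n$ users.

*Correctness of decoding.* By Lemma 1(a), the fraction of users with a miss at step $\ell$ is at most $p_\ell$. The permutation is independent of Phase 1. A given segment therefore contains at least $R$ misses with probability at most
$$\binom{b_\ell}Rp_\ell^R\le\frac1{R!}.$$
There are at most $2nS$ segments. For a suitable $R=O(L)$, the probability that any of them contains $R$ misses is at most $\delta_0$.

Assume that none does, and induct on $\ell$. If the records from earlier steps are correct, (4) is the syndrome of the guessed symbols. By linearity, Step 3 decodes the difference between the true and guessed symbols. This difference is nonzero exactly at the misses. Steps 4–6 then produce the correct records for step $\ell$.

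*Cost of decoding.* Sample frequencies sum to at most 1, and the noise in an estimate is at most $\xi$. Hence $\sum_{v\in V}(\hat h(v)+\xi)\le1+2k\xi\le2$ in every execution. Lemma 2 gives
$$\sum_\ell p_\ell\le S/B+3\tau S+2\log_2k\le2+2\log_2k.$$
The number of segments is at most $\sum_\ell2n/b_\ell\le4n\sum_\ell p_\ell=O(nL)$. Each segment needs $O(R)$ expansions and $L^{O(1)}$ further operations of degree at most $2d$.

*Extracting $U'$.* Attach to each record its user, step, true symbol and regularity flag. Sort the $nL^{O(1)}$ records by user. A forward and a backward scan mark all records of users who have an irregular miss.

By Lemmas 1(a) and 2, these are exactly the users outside $V$, and there are at most $\lfloor3\tau n\rfloor$ of them. Sort the marked records to the front and keep the first $S\lfloor3\tau n\rfloor$. So far, extraction has cost $nL^{O(1)}$ operations.

Sort the kept records together with the exception lists, again by user. Each marked user now occupies at most $2S$ consecutive entries. These entries determine its rounded row: replay the scan of its word, and translate the symbols using $V$ and the exception entries. A circuit of size $(kmL)^{O(1)}$ on each window of $2S$ entries does this.

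Compute the zone of each recovered row. Sort the rows together with the public list of heavy zones, and use a scan to delete the rows in heavy zones. Users in the cells of $V$ also lie in heavy zones, so a final sort gives exactly $U'$.

Storing the exception lists and performing the steps of the last two paragraphs costs $\tau n\,(kmL)^{O(1)}+\mathrm{poly}$ operations. The factor $(kmL)^{O(1)}$ does not depend on $\tau$, and we choose $P=1/\tau$ to exceed it. ∎

**The committee.** Put $u=\lceil\log_2(1/\delta_0)\rceil$ and $c=2du+1$.

If $S\ge c$, choose $c$ data parties using public randomness. A coalition of at most $S/(20d)$ parties contains $u$ or more of them with probability at most
$$\binom cu(20d)^{-u}\le(3e/20)^u\le\delta_0 .$$
If $S<c$, use all data parties, with threshold $\lfloor S/(20d)\rfloor$.

In both cases the shared memory supports degree $2d$, and an operation costs $L^{O(1)}$ bits.

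**Proof of the communication bounds in Theorems 4 and 5.** Since $3\tau\le1/4$, the lists shrink geometrically and there are at most $L$ passes. In each pass, the histograms and announcements cost $\mathrm{poly}$ operations. Phase 2 is covered by Lemma 3.

In a later pass, the sample is drawn secretly by sorting on random keys of $O(L)$ bits. Two keys coincide with probability at most $\delta_0$. Step 5 uses rounding, sorting and scanning as above. The later lists have $O(\tau n)$ slots in total. These passes therefore cost $O(n)+\mathrm{poly}$ operations when $P$ is large enough.

The coreset has at most $LM+M^2$ points. Phase 4 runs polynomial-time algorithms on padded inputs of this size, so it costs $\mathrm{poly}$ operations. Every polynomial evaluated in Algorithm 2 has $(kSL)^{O(1)}$ monomials, so local computation is polynomial as well.

It remains to protect against any single participant, for every $S\ge2$. Let $d=\lceil\log_2kS\rceil$. If $S\ge20d$, the protocol above already does so.

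Otherwise $S=O(L)$. Use the server and two data parties as the committee, with threshold 1 and degree 2. In place of Algorithm 2, the parties store all their symbols. Sorting the resulting words together with $V$ identifies the users outside $V$ in $nSL^{O(1)}=nL^{O(1)}$ operations. Their rounded rows are recovered from $V$ and the exception lists, and the rest of the protocol is unchanged. ∎

### A.2 Privacy proofs

**Proof of privacy in Theorems 4 and 5.** It suffices to treat the protocol that includes Phase 4. Consider an *ideal execution*, in which all samples are exactly uniform and Step 5 of the first pass is performed directly. Let $\mathcal L(X)$ consist of its public randomness and all opened values. We first show that $\mathcal L$ is $(\epsilon,\delta/2)$-DP.

*Lists remain neighbors.* Fix the shifts and announcements of a pass. Step 5 applies one fixed map to every slot and keeps the $N'=\lfloor3\tau N\rfloor$ smallest results. Suppose two input multisets differ in at most one element. Both outputs then contain the $N'-1$ smallest images of the common elements, so they also differ in at most one element.

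Thus, given the earlier announcements, neighboring datasets lead to neighboring lists in every pass, and to neighboring remainders.

*One pass.* Uniform samples from neighboring lists can be coupled to differ in at most one element. In the first pass this holds for every fixed choice of the public sample.

Such a difference changes at most $4(J+1)$ histogram counts, each by one. Given the announcements, it changes the zone parts by at most one deletion and one insertion. Given also the centers returned by $\mathcal A$, it changes at most two counts in Phase 4.

The Phase 4 outputs for these parts do not affect later passes, so we may group them with this pass. By composition, the pass is $(13J\epsilon_1,13J\delta_1)$-DP. All passes together are $(\epsilon/2,\delta/4)$-DP.

*The remainder.* Replacing one slot amounts to at most one deletion and one insertion. The run of $\mathcal A$ is therefore $(\epsilon/4,3\delta/20)$-DP, and the noisy counts are $(\epsilon/4,2\delta/20)$-DP. Adding these bounds proves the claim about $\mathcal L$.

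*The real execution.* Couple the real and ideal executions. Their opened values agree unless the first sample is inaccurate, a segment overflows, or two sampling keys coincide. Add the event that the coalition exceeds the committee's threshold. Together these events have probability at most $(L+3)\delta_0\le\delta/8$.

The sequence of operations is determined by the public randomness and the announcements. By Fact 2.4, the coalition's view is therefore within total variation distance $\delta/8$ of a simulation that uses only $\mathcal L(X)$ and the coalition's columns.

Those columns are the same in the two neighboring datasets. The views are consequently indistinguishable with parameters $\epsilon$ and $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. ∎

### A.3 Utility proofs

**Proof of Lemma 1(a).** Noise and thresholding change a count by at most $2z_1$. For an accurate sample, each estimate thus has error at most $\zeta\xi+2z_1/M\le\xi$.

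The empty slots and the cells of $V$ then account for a fraction at least $1-2\tau-(k+1)\xi\ge1-3\tau$ of the slots. A cell of $V$ has true frequency at least $3\xi$, so its zone has estimate at least $2\xi$ and is heavy. A heavy zone has true frequency at least $\xi$. ∎

Two consequences are used below. The truncation in Step 5 discards no point, and a zone that is not heavy contains fewer than $3\xi N$ points.

**Proof of Lemma 1(b).** The claim is trivial if $U$ has no points. Otherwise choose $C^\circ\subseteq U$ by Fact 2.2. For each point $x_i$ of $U$, let $r_i=\mathrm{dist}(x_i,C^\circ)$. Put $r^2=\frac1N\sum_ir_i^2$, so that $Nr^2\le2\,\mathrm{OPT}_U$. We exclude the event that the sample is inaccurate, and two further events of probability at most $\omega_1/10$ each.

*The scale is not too large.* Let $j^*\ge0$ be the least integer with $2^{j^*}\ge10\sqrt m\,r/(\tau\omega_1)$. Since $r\le\sqrt m\Delta$, we have $j^*\le J$.

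The grid of level $j^*$ separates $x_i$ from its nearest point of $C^\circ$ with probability at most $\sqrt m\,r_i/2^{j^*}$. The expected number of separated points is thus at most $N\tau\omega_1/10$. By Markov's inequality, this number is at most $\tau N$ except with probability $\omega_1/10$.

In that case, the empty slots and at most $k$ cells have total frequency at least $1-\tau$. Estimation error and the omission of cells with $\hat h<4\xi$ lose at most $(5k+1)\xi\le\tau$. So level $j^*$ passes the test in Step 3, and $j\le j^*$.

Write $\rho=\rho_j$. If $j^*=0$, then $\rho=0$. Otherwise $2^{j^*}<20\sqrt m\,r/(\tau\omega_1)$. In both cases,
$$\rho\le Kr.\tag{5}$$

*Rounding has little effect.* If $j=0$, no point moves. Suppose $j\ge1$. The choice of $j$ is independent of the shifts that define zones.

Fix a center in $C^\circ$, and consider the points within distance $\rho/\eta_1$ of it. Their images under $Q$ span at most $4\rho/\eta_1$ in each coordinate. They therefore fail to lie in a single zone with probability at most
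$$\frac{4m\rho}{\eta_12^jG}\le\frac{4m^{3/2}}{\eta_1G}\le\frac{\omega_1}{10k}.$$
Assume this failure occurs for no center. Then at most $3k\xi N$ points outside the heavy zones have $r_i\le\rho/\eta_1$. Every other rounded point moves by at most $\rho<\eta_1r_i$.

By (5), the total squared movement in Step 5 is at most
$$\eta_1^2Nr^2+3k\xi NK^2r^2=2\eta_1^2Nr^2\le4\eta_1^2\,\mathrm{OPT}_U.$$
By Fact 2.2, rounding these points multiplies $\mathrm{cost}_U(C)$ by a factor between $(1-2\eta_1)^2$ and $(1+2\eta_1)^2$.

*Sampling has little effect.* Every point of a zone $A$ has distance at least $a_A$ from $C$, so $\sum_An_Aa_A^2\le\mathrm{cost}_U(C)$. By (5),
$$\sum_An_A\Lambda_A^2\le9G^2K^2Nr^2\le18G^2K^2\,\mathrm{cost}_U(C).$$
These two bounds prove (2).

On a heavy zone $A$, the function $\mathrm{dist}(\cdot,C)^2$ is at most $2(a_A^2+\Lambda_A^2)$. For every $y\ge0$, the set $\{x\in A:\mathrm{dist}(x,C)^2>y\}$ is a range. Its weighted sample count differs from its true count by at most $\zeta\xi N\le\zeta n_A$.

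Integrating over $y$, the cost of the part differs from the cost of $U\cap A$ by at most $2\zeta n_A(a_A^2+\Lambda_A^2)$. By (2), these errors sum to at most $\eta_1\mathrm{cost}_U(C)$. Together with the bound for rounding, this proves (1). ∎

**Proof of accuracy in Theorem 4.** Apply Lemma 1(b) to each pass of the ideal execution, conditionally on the earlier passes. Add the events on which the real execution differs from it. The total failure probability is at most $\omega/5+(2L+1)\delta_0\le\omega/2$.

By (1), each pass multiplies the combined cost of the current list and all parts by a factor in $1\pm9\eta_1$. After any number $T\le L$ of passes, this combined cost lies in
$$(1\pm9\eta_1)^T\mathrm{cost}_X(C)\subseteq(1\pm\eta)\,\mathrm{cost}_X(C).$$
Hence $\tilde X$ is an $\eta$-coreset. ∎

The same argument shows that every intermediate list $U$ satisfies $\mathrm{cost}_U(C)\le2\,\mathrm{cost}_X(C)$.

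**Proof of accuracy in Theorem 5.** Work on the event of the preceding proof. There are at most $n$ parts, so all runs of $\mathcal A$ succeed except with probability $\omega/10$. Write
$$\lambda_1=\lambda_{\rm priv}(\epsilon_1,\delta_1),\qquad\lambda_2=\lambda_{\rm priv}(\epsilon/8,\delta/20),$$
and let $z_2=O(\epsilon^{-1}\log(1/\delta))$ be the noise bound for the remainder.

*Zone parts contribute only multiplicative error.* The part of a heavy zone $A$ has weight $w_A=N/M\le n_A/(\xi M)$. Summing (2) over the passes gives, for every $C$,
$$\sum_Aw_A(a_A^2+\Lambda_A^2)\le\kappa\,\mathrm{cost}_X(C),\qquad\kappa=\frac{38LG^2K^2}{\xi M}.\tag{6}$$
The numbers $\lambda_1$ and $z_1$ do not depend on $M$. We can therefore enlarge $M$, keeping it polynomial, until $\kappa(\lambda_1+2kz_1)\le\eta$.

Move each point of $\tilde X$ to the nearest center returned for its part. Call the resulting weighted set $H$, and let $\Gamma$ be the total weighted squared movement. The weighted optimal costs of the parts sum to at most $\mathrm{OPT}_{\tilde X}\le(1+\eta)\mathrm{OPT}_X$. Using (6) with an optimal solution $C^*$ for $X$,
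$$\Gamma\le\big((1+\eta)\beta_{\rm priv}+\eta\big)\mathrm{OPT}_X+\lambda_2\Lambda^2.\tag{7}$$

Let $\hat H$ be the server's version of $H$, with noisy weights. A center of zone $A$ has squared distance at most $2(a_A^2+\Lambda_A^2)$ from $C$, and its weight changes by at most $w_Az_1$. Put $E=kz_2\Lambda^2$. For every $C\subseteq[0,\Delta-1]^m$, (6) gives
$$|\mathrm{cost}_{\hat H}(C)-\mathrm{cost}_H(C)|\le\eta\,\mathrm{cost}_X(C)+E.\tag{8}$$

*The final centers.* Let $F=\mathrm{cost}_X(\hat C)$. By (8) and the guarantee of the server's algorithm,
$$\mathrm{cost}_H(\hat C)\le\beta_0\big(\mathrm{cost}_H(C^*)+\eta\,\mathrm{OPT}_X+E\big)+\eta F+E.$$
Fact 2.2 and the coreset property give
$$\sqrt{(1-\eta)F}\le\sqrt\Gamma+\sqrt{\mathrm{cost}_H(\hat C)},\qquad\sqrt{\mathrm{cost}_H(C^*)}\le\sqrt\Gamma+\sqrt{(1+\eta)\mathrm{OPT}_X}.$$
Combining these three inequalities,
$$\big(\sqrt{1-\eta}-\sqrt\eta\big)\sqrt F\le(1+\sqrt{\beta_0})\sqrt\Gamma+\sqrt{\beta_0}\big(\sqrt{1+\eta}+\sqrt\eta\big)\sqrt{\mathrm{OPT}_X}+\sqrt{(\beta_0+1)E}.$$
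Substituting (7), for small $\eta$,
$$\sqrt F\le\big(1+O(\sqrt\eta)\big)\Big(\sqrt{\beta_0}+\sqrt{\beta_{\rm priv}}+\sqrt{\beta_0\beta_{\rm priv}}\Big)\sqrt{\mathrm{OPT}_X}+O\Big(\sqrt{\beta_0(\lambda_2+kz_2)}\Big)\Lambda .$$
Take $\eta$ to be a sufficiently small absolute constant. Squaring, with $(x+y)^2\le1.005x^2+201y^2$, proves the theorem. ∎

### A.4 Lower bound proof

**Proof of Theorem 6.** We use Razborov's theorem [21]: deciding whether two subsets of $[q]$, each of size $q/4$, are disjoint requires $\Omega(q)$ bits, for public-coin protocols with error at most $1/3$.

Let $q$ be the largest multiple of 4 with
$$q+4\le\min\{n,\ 1/(40(\epsilon+\delta))\}.$$
Put $g=\Delta-1$, so that $g\ge2$ and $g^2>\beta$. For subsets $A,A'\subseteq[q]$, define columns of length $n$ by
$$a(A)=(g\mathbf 1_A,\ g,0,1,0,\ 0,\dots,0),\qquad b(A')=(g\mathbf 1_{A'},\ 0,g,0,0,\ 0,\dots,0).$$
All columns not mentioned below are zero. Let $T$ bound the total communication.

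*Some party communicates little.* Choose $A$ uniformly among the sets of size $q/4$, and give every party $a(A)$ as its first column. Each bit has two endpoints, so some party $\ell$ sends and receives at most $2T/S$ bits in expectation. Its traffic exceeds $40T/S$ with probability at most $1/20$.

Now keep the input of party $\ell$. Give one other party the column $b(A')$, and give the remaining parties zeros. This changes at most $q+4$ rows, and only outside the columns of party $\ell$.

Each row change moves the view of party $\ell$ by at most $e^\epsilon-1+\delta\le2(\epsilon+\delta)$ in total variation. The total change is at most $1/20$. So on the new input, the traffic of party $\ell$ exceeds $40T/S$ with probability at most $1/10$. This holds however $A'$ depends on the uniform set $A$.

*The output decides disjointness.* Restrict attention to the two nonzero columns, and let
$$C_0=\{(0,0),\ (g,0),\ (0,g),\ (1,0)\}.$$
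If $A\cap A'=\emptyset$, the distinct rows are exactly the points of $C_0$. Then $\mathrm{OPT}_X=0$, and a correct output equals $C_0$.

If the sets intersect, the row $(g,g)$ also occurs. Replacing the center $(1,0)$ by $(g,g)$ shows that $\mathrm{OPT}_X\le1$. On the other hand, $C_0$ has cost at least $g^2>\beta$. A correct output therefore differs from $C_0$.

*The reduction.* Alice holds $A$ and Bob holds $A'$. They apply a public random permutation of $[q]$, which makes Alice's set uniform. Alice simulates party $\ell$, and Bob simulates all other participants. They stop if their communication would exceed $40T/S$ bits. Otherwise Bob answers "disjoint" exactly when the server outputs $C_0$.

The error probability is at most $1/10+1/10<1/3$. Hence $40T/S=\Omega(q)$, which is the stated bound. ∎
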